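# Sine Transform Based Preconditioners That Solve Polynomially Conditioned Toeplitz Equations in $O(n\log n)$ Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be any real $n\times n$ symmetric, positive definite Toeplitz or Toeplitz plus Hankel matrix. Given a bound $\kappa$ for its condition number and $0<\varepsilon\le1$, we construct a positive definite preconditioner $P$ such that the spectrum of $P^{-1}A$ lies in $[1-\varepsilon,1+\varepsilon]$. Setting up $P$ and solving a system with it take $O(n\log n+n\log^2L)$ arithmetic operations, where $L$ is of order $\log(n\kappa/\varepsilon)$. No generating function is assumed. Consequently, every real nonsingular Toeplitz plus Hankel system can be solved to relative error $\varepsilon$ in $O(n\log n)$ operations, provided $\kappa/\varepsilon\le\exp(\exp\sqrt{\log n})$. When $\kappa/\varepsilon$ is polynomial in $n$, the same bound holds for operations on words of $O(\log n)$ bits. The results are asymptotic, and the constants are large.

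**Key words.** Toeplitz matrix, Hankel matrix, preconditioner, fast sine transform, Cauchy-like matrix, superfast algorithm

**AMS subject classifications.** 65F08, 65F05, 65T50, 65Y20, 15B05

## 0. Introduction

We consider real systems of equations

$$Ax=b,\qquad A=(t_{i-j}+h_{i+j})_{i,j=1}^n. \tag{1}$$

Such a matrix is called Toeplitz plus Hankel, and it is Toeplitz when $h=0$. It can be applied to a vector in $O(n\log n)$ operations. Since Strang's proposal [20], the aim of Toeplitz preconditioning has been to solve (1) at the same cost. For symmetric, positive definite $A$, Boman and Koltracht [3] express this aim as four requirements on a preconditioner $P$.

*Property* 1. The eigenvalues of $P^{-1}A$ form a cluster.

*Property* 2. Like $A$, the matrix $P$ is positive definite.

*Property* 3. Setting up $P$ costs about as much as a product with $A$.

*Property* 4. So does solving a system with $P$.

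They meet these requirements, for large $n$, with a matrix diagonalized by the discrete sine transform. Their hypothesis is that $A$ is a section of a fixed positive definite Toeplitz operator of Wiener class. They also suggest trying this transform on Toeplitz plus Hankel matrices. Other work covers Hankel terms [12], wider classes of generating functions [5], and zeros of real order [15]. In all of it, $A$ comes from generating functions with some regularity.

Three kinds of fast method need no such hypothesis. The superfast algorithms of Brent, Gustavson, and Yun [4], Morf [14], Bitmead and Anderson [2], and Ammar and Gragg [1] take $O(n\log^2n)$ operations. Structured Newton iterations [17] take about $\log\kappa$ steps of cost $n\log n$, where $\kappa$ bounds the condition number. Finally, the solvers in [13], [7], [22], and [18] transform $A$ and compress its off-diagonal blocks. For relative error $\varepsilon$ they use ranks of order at least $\log(\kappa/\varepsilon)$, and their work per unknown is quadratic in the rank. When $\kappa/\varepsilon$ is a power of $n$, none of these bounds is better than $O(n\log^2n)$. To our knowledge that was the best bound for this class.

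In this paper we construct a preconditioner for every positive definite matrix of the form (1). Put

$$L=\lceil4\log_2(n\kappa/\varepsilon)\rceil. \tag{2}$$

All eigenvalues of $P^{-1}A$ will lie within $\varepsilon$ of $1$, and the cost of setting up $P$ and solving with it will be

$$O(n\log n+n\log^2L).$$

Thus Properties 1–4 hold whenever $\kappa/\varepsilon\le\exp(\exp\sqrt{\log n})$, a quantity that grows faster than every power of $n$. If $\varepsilon$ is the accuracy finally required, one application of $P^{-1}$ solves (1). For a positive definite Toeplitz matrix, the term $n\log n$ comes from just three sine transforms and one cosine transform.

The construction keeps diagonal blocks of order $L^{O(1)}$ in the sine transform of $A$ and approximates the coupling between them. The blocks are small enough to be inverted by a superfast method in $O(\log^2L)$ operations per unknown. They are also large enough that the system describing the coupling can be solved in $O(n)$ operations. The main difficulty is to form that system, since solving with each block for each coupling vector would cost too much. We choose the coupling vectors so that a bounded number of solves per block determines everything.

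Several ingredients are known. The passage to Cauchy-like form is that of Gohberg, Kailath, and Olshevsky [10], and compression of that form is the idea of [13] and [7]. The block inversion is the method of [14] and [2]; see [16] for matrices whose diagonal is stored separately. Sweeps with sums of exponentials were used by Yarvin and Rokhlin [23], and they lead to quasiseparable matrices in the sense of [8]. Reif [19] combined multipole approximation with fast polynomial arithmetic to evaluate polynomials at nearly constant cost per point. The new step is to attain such a cost for inversion.

Section 1 describes the sine transform of $A$, and §2 treats computations on a single block. Section 3 constructs the preconditioner and proves the main theorem. Section 4 covers nonsymmetric systems, least squares, and determinants. Rounding errors are analyzed in §5.

Throughout, $n\ge2$, and vector and matrix norms are Euclidean and spectral. An operation is a real arithmetic operation or a comparison, and it is exact until §5. Trigonometric constants are taken from tables. Convolutions and trigonometric transforms of any length $n$ cost $O(n\log n)$ operations [21].

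## 1. Cauchy-like matrices

Let $\theta_i=i\pi/(n+1)$, and let

$$S=\sqrt{\frac2{n+1}}\,\big(\sin j\theta_i\big)_{i,j=1}^n$$

be the sine transform, so that $S=S^T=S^{-1}$. Let $\zeta$ have ones on the two diagonals adjacent to the main diagonal and zeros elsewhere. By [3, Lemma 2.2],

$$-S\zeta S=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_i=-2\cos\theta_i.$$

The nodes $\lambda_i$ increase with $i$. From $\sin y\ge2y/\pi$ on $[0,\pi/2]$ we get

$$\lambda_1+2,\quad 2-\lambda_n,\quad\tfrac12(\lambda_{i+1}-\lambda_i)\ \ge\ \delta:=n^{-2}. \tag{3}$$

Let $\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$ have even order $\alpha\le8$, and let $\mathbf1$ denote a vector of ones.

**DEFINITION 1.** *A symmetric matrix $B$, indexed by an interval $\mathcal I\subseteq\{1,\dots,n\}$, is Cauchy-like with generator $G$ if*

$$\Lambda_{\mathcal I}B-B\Lambda_{\mathcal I}=G\Omega G^T, \tag{4}$$

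*where $\Lambda_{\mathcal I}=\operatorname{diag}(\lambda_i)_{i\in\mathcal I}$. The data of $B$ are $G$ and the diagonal of $B$.*

If $g_i^T$ denotes row $i$ of $G$, then (4) says that

$$B_{ij}=\frac{g_i^T\Omega g_j}{\lambda_i-\lambda_j},\qquad i\ne j.$$

Any choice of data therefore defines exactly one Cauchy-like matrix.

**LEMMA 1.1.** *Let $B$ be Cauchy-like of order $m$. Given its data, $B$ can be applied to a vector in $O(m\log m)$ operations. Its diagonal can be found from $G$ and $B\mathbf1$ at the same cost.*

*Proof.* Let $X$ have entries $1/(\lambda_i-\lambda_j)$ off the diagonal and zeros on it. The off-diagonal part of $B$ is a sum of $\alpha$ copies of $X$ with scaled rows and columns. For $i\ne j$,

$$\frac1{\lambda_i-\lambda_j}=\frac1{4\sin\theta_i}\left(\cot\frac{\theta_i-\theta_j}2+\cot\frac{\theta_i+\theta_j}2\right).$$

Hence a product with $X$ requires one Toeplitz product, one Hankel product, and $O(m)$ further operations. This proves the first assertion. For the second, apply the off-diagonal part of $B$ to $\mathbf1$ and subtract the result from $B\mathbf1$. □

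**PROPOSITION 1.2.**

(i) *If $A$ in (1) is symmetric, then $SAS$ is Cauchy-like, and its data can be computed in $O(n\log n)$ operations.*

(ii) *If $A$ is any real $n'\times n$ Toeplitz plus Hankel matrix, $n'\ge n$, then $SA^TAS$ is Cauchy-like, and its data can be computed in $O(n'\log n')$ operations.*

(iii) *If $A$ is symmetric and Toeplitz, the data of $SAS$ require one sine transform, one cosine transform, and $O(n)$ further operations.*

*Proof.* Let $\zeta'$ be the analogue of $\zeta$ of order $n'$. The matrix $\Delta=A\zeta-\zeta'A$ vanishes outside its first and last rows and columns. Reading these off gives $\Delta=Y_1Y_2^T$, where each factor has four columns.

In case (i), $\Delta$ is skew-symmetric, so $\Delta=\frac12(Y_1Y_2^T-Y_2Y_1^T)$. Since $\Lambda SAS-SAS\Lambda=S\Delta S$, a generator is $S(\frac12Y_1,\ Y_2)$. In case (ii),

$$A^TA\zeta-\zeta A^TA=A^T\Delta-\Delta^TA,$$

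and a generator is $S(A^TY_1,\ Y_2)$. In both cases the product of the transformed matrix with $\mathbf1$ takes a bounded number of transforms and convolutions. Lemma 1.1 then gives the diagonal.

For (iii), let $J$ be the reversal matrix, let $y=(t_1,\dots,t_{n-1},0)^T$, and let $e_i$ be the coordinate vectors. Then

$$\Delta=e_1y^T-ye_1^T+e_n(Jy)^T-(Jy)e_n^T.$$

Since $SJ=\operatorname{diag}((-1)^{i+1})S$, the generator $S(e_1,e_n,y,Jy)$ requires only the transform $Sy$. Summing $\sin j\theta_i\sin(j+k)\theta_i$ over $1\le j\le n-k$ gives

$$(SAS)_{ii}=t_0+\frac2{n+1}\sum_{k=1}^{n-1}t_k\big[(n+1-k)\cos k\theta_i+\cot\theta_i\sin k\theta_i\big].$$

This requires one cosine transform in addition to $Sy$. □

The diagonal in (iii) defines the Frobenius optimal preconditioner mentioned in [3, §4.2]. Its fast computation is known; see [6].

## 2. Efficient computation on one block

In this section $B$ is a positive definite Cauchy-like matrix of order at most $m$, given by its data. We write $\Lambda$ for $\Lambda_{\mathcal I}$ and put $H=B^{-1}G$. By (4),

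$$B^{-1}\Lambda-\Lambda B^{-1}=H\Omega H^T. \tag{5}$$

Interchanging the two halves of the columns of $H$ changes the sign of the right side. Thus $B^{-1}$ is Cauchy-like too.

**LEMMA 2.1.** *The data of $B^{-1}$ and the number $\det B$ can be computed in $O(m\log^2m)$ operations.*

*Proof.* Order one is trivial. Otherwise split the index interval in half, partition $B$ and $G$ accordingly, and compute the data of $B_{11}^{-1}$ recursively. Put

$$\Sigma=B_{22}-B_{21}B_{11}^{-1}B_{12},\qquad\hat G=G_2-B_{21}B_{11}^{-1}G_1.$$

Multiply (4) on the left by $(-B_{21}B_{11}^{-1},\ I)$ and on the right by its transpose. The result says that $\Sigma$ is Cauchy-like with generator $\hat G$. By Lemma 1.1, we obtain $\hat G$, $\Sigma\mathbf1$, and hence the data of $\Sigma$, in $O(m\log m)$ operations.

Since $\Sigma$ is positive definite, a second recursive call gives the data of $\Sigma^{-1}$. Block elimination now applies $B^{-1}$ to a vector in $O(m\log m)$ operations. Applying it to $\mathbf1$ and to the columns of $G$ yields its data. Also $\det B=\det B_{11}\det\Sigma$. Each of the $O(\log m)$ levels of the recursion costs $O(m\log m)$ operations. □

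The next lemma makes the coupling between blocks affordable.

**LEMMA 2.2.** *Let $\Xi$ be a set of at most $m$ real numbers, none of them a node of $B$. Let $V$ have the block columns $(\Lambda-\xi I)^{-1}G$, $\xi\in\Xi$. Then $V$ and $V^T$ can be applied to a vector in $O(m\log^2m)$ operations. The whole matrix $V^TB^{-1}V$ can be computed in $O(m\log^2m+|\Xi|^2)$ operations.*

*Proof.* For given weights $v_i$ and $v_\xi$, consider the sums

$$\sum_i\frac{v_i}{\lambda_i-\xi},\quad\sum_i\frac{v_i}{(\lambda_i-\xi)^2}\quad(\xi\in\Xi),\qquad\quad\sum_\xi\frac{v_\xi}{\lambda_i-\xi}\quad(i\in\mathcal I). \tag{6}$$

Adding fractions in pairs writes a sum of $m$ simple fractions as a quotient of polynomials in $O(m\log^2m)$ operations. These polynomials and their derivatives can be evaluated at $m$ points at the same cost [9, Chap. 10]. So all the sums (6) cost $O(m\log^2m)$ operations. A product with $V$ or $V^T$ reduces to $\alpha$ such families of sums.

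Define the $\alpha\times\alpha$ matrices

$$F(\xi)=G^T(\Lambda-\xi I)^{-1}H,\qquad\Psi(\xi,\eta)=G^T(\Lambda-\xi I)^{-1}B^{-1}(\Lambda-\eta I)^{-1}G.$$

The blocks of $V^TB^{-1}V$ are the $\Psi(\xi,\eta)$ with $\xi,\eta\in\Xi$. By (5),

$$B^{-1}(\Lambda-\eta I)-(\Lambda-\xi I)B^{-1}=H\Omega H^T+(\xi-\eta)B^{-1}.$$

Multiplying by $G^T(\Lambda-\xi I)^{-1}$ on the left and $(\Lambda-\eta I)^{-1}G$ on the right gives an identity of the familiar Christoffel–Darboux type,

$$(\xi-\eta)\Psi(\xi,\eta)=F(\xi)-F(\eta)^T-F(\xi)\Omega F(\eta)^T. \tag{7}$$

Differentiating with respect to $\xi$ at $\xi=\eta$ gives

$$\Psi(\eta,\eta)=F'(\eta)\big(I-\Omega F(\eta)^T\big). \tag{8}$$

Lemma 2.1 supplies $H$. The entries of $F$ and $F'$ on $\Xi$ are sums of the form (6). Each block then takes $O(1)$ operations by (7) or (8). □

## 3. The preconditioner

Let $A$ be symmetric and positive definite, with $\|A\|\|A^{-1}\|\le\kappa$, and suppose that $C=SAS$ is Cauchy-like with generator $G$. Let $0<\varepsilon\le1$, and define $L$ by (2).

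### 3.1. Construction and spectrum

Let $\sigma_1,\dots,\sigma_r$ be the distinct numbers

$$2^j\Big(1+\frac lL\Big)\delta,\qquad 0\le j\le\log_2(4n^2),\quad0\le l<L,$$

where $j$ and $l$ are integers. Then $L\le r=O(L^2)$. Take the block size

$$m=r^3,$$

so that $\log m=O(\log L)$. If $m\ge n$, we take $P=A$ and apply Lemma 2.1 to $C$, at a cost of $O(n\log^2n)=O(n\log^2L)$. For the rest of the construction assume $m<n$.

Divide $\{1,\dots,n\}$ into consecutive intervals $\mathcal I_1,\dots,\mathcal I_N$ of length $m$, the last possibly shorter. Then $N\le2n/m$. For $0<k<N$, let $c_k$ be the midpoint between the last node of $\mathcal I_k$ and the first node of $\mathcal I_{k+1}$. Put $c_0=-2$, $c_N=2$, and $w_k=c_k-c_{k-1}$. By (3), every distance $|\lambda_i-c_k|$ lies in $[\delta,4]$.

We approximate $1/(\lambda_i-\lambda_j)$ by working with square integrable functions on $(0,\infty)$. For $u>0$ let $\varphi_u(\tau)=e^{-u\tau}$, so that

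$$\langle\varphi_u,\varphi_v\rangle=\frac1{u+v}.$$

Let $\Pi$ be the orthogonal projection onto the span of $\varphi_{\sigma_1},\dots,\varphi_{\sigma_r}$. Let $Q_k$ be multiplication by $e^{-w_k\tau}$. This is a contraction, and $Q_k\varphi_u=\varphi_{u+w_k}$.

**LEMMA 3.1.** *If $\delta\le u\le4$, then $\|\varphi_u-\Pi\varphi_u\|\le3^{-L}(2\delta)^{-1/2}$.*

*Proof.* The squared distance is a quotient of two Gram determinants. As in the classical proof of Müntz's theorem, Cauchy's determinant formula gives

$$\|\varphi_u-\Pi\varphi_u\|^2=\frac1{2u}\prod_{a=1}^r\Big(\frac{u-\sigma_a}{u+\sigma_a}\Big)^2. \tag{9}$$

Each ratio has modulus at most $1$. The interval $[2^j\delta,2^{j+1}\delta)$ that contains $u$ also contains $L$ of the $\sigma_a$, and for these the modulus is at most $1/3$. □

For $i\in\mathcal I_k$ and $j\in\mathcal I_l$ with $k>l$, put

$$\gamma_{ij}=\big\langle\varphi_{\lambda_i-c_{k-1}},\ (\Pi Q_{k-1})\cdots(\Pi Q_{l+1})\,\Pi\varphi_{c_l-\lambda_j}\big\rangle. \tag{10}$$

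The product of the factors in parentheses is empty if $k=l+1$.

**DEFINITION 2.** *Let $\tilde C$ be the symmetric matrix that has the same diagonal blocks $B_1,\dots,B_N$ as $C$, and has the entries $\tilde C_{ij}=\gamma_{ij}\,g_i^T\Omega g_j$ below these blocks. The preconditioner is $P=S\tilde CS$.*

Properties 1 and 2 will follow from the next estimate.

**LEMMA 3.2.** $\|P-A\|\le\dfrac{\varepsilon}{2\kappa}\|A\|$.

*Proof.* Delete the $k-l$ projections in (10) one at a time, starting from the right. When its turn comes, each projection acts on a function $\varphi_{c_s-\lambda_j}$ with $l\le s<k$, to which Lemma 3.1 applies. The operators to its left are contractions, and $\|\varphi_{\lambda_i-c_{k-1}}\|\le(2\delta)^{-1/2}$. So each deletion changes the inner product by at most $3^{-L}/(2\delta)$.

After all the deletions the inner product is $1/(\lambda_i-\lambda_j)$. Since $|\lambda_i-\lambda_j|\le4$, it follows that

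$$|\tilde C_{ij}-C_{ij}|\le2n^33^{-L}|C_{ij}|.$$

Passing through the Frobenius norm gives $\|\tilde C-C\|\le2n^{7/2}3^{-L}\|C\|$. Finally, $3^{-L}\le(\varepsilon/(n\kappa))^6$ by (2), and $2n^{-5/2}\le1/2$. □

### 3.2. Solving with the preconditioner

We turn to Properties 3 and 4. Put

$$f(u)=\Big(\frac1{u+\sigma_a}\Big)_{a=1}^r,\qquad\Gamma(w)=\Big(\frac1{\sigma_a+\sigma_{a'}+w}\Big)_{a,a'=1}^r,$$

and let $\Gamma=\Gamma(0)$ and $R_k=\Gamma^{-1}\Gamma(w_k)$. In the basis $\{\varphi_{\sigma_a}\}$, the function $\Pi\varphi_v$ has coordinates $\Gamma^{-1}f(v)$, and $\Pi Q_k$ acts on the range of $\Pi$ by the matrix $R_k$. Hence

$$\gamma_{ij}=f(\lambda_i-c_{k-1})^T\,R_{k-1}\cdots R_{l+1}\Gamma^{-1}\,f(c_l-\lambda_j).$$

Because every $\Gamma(w)$ is symmetric, the transpose of the middle matrix is $R_{l+1}\cdots R_{k-1}\Gamma^{-1}$.

Let $U_k^-$ and $U_k^+$ have, respectively, the rows

$$f(\lambda_i-c_{k-1})^T\otimes g_i^T\quad\text{and}\quad f(c_k-\lambda_i)^T\otimes g_i^T,\qquad i\in\mathcal I_k.$$

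Up to the signs of its columns, $U_k=(U_k^-,U_k^+)$ is the matrix $V$ of Lemma 2.2 for the block $B_k$ and the $2r$ distinct points

$$c_{k-1}-\sigma_a,\qquad c_k+\sigma_a\qquad(1\le a\le r). \tag{11}$$

For a vector $z$ with blocks $z_1,\dots,z_N$, these formulas give

$$(\tilde Cz)_k=B_kz_k+U_k^-p_k+U_k^+q_k,$$

where

$$\begin{aligned}p_1&=0,&p_{k+1}&=(R_k\otimes I)p_k+(\Gamma^{-1}\otimes\Omega)(U_k^+)^Tz_k,\\ q_N&=0,&q_{k-1}&=(R_k\otimes I)q_k+(\Gamma^{-1}\otimes\Omega^T)(U_k^-)^Tz_k.\end{aligned} \tag{12}$$

Let $B=\operatorname{diag}(B_k)$ and $U=\operatorname{diag}(U_k)$, and stack $p_1,q_1,\dots,p_N,q_N$ in a vector $s$. Then (12) has the form

$$Ds=EU^Tz,$$

where $D$ and $E$ are block tridiagonal with blocks of order $2\alpha r$. Separating the $p_k$ from the $q_k$ turns $D$ into a direct sum of two unit triangular matrices, so $\det D=1$. We have shown that

$$\tilde C=B+UD^{-1}EU^T.$$

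Now put

$$M=U^TB^{-1}U,\qquad K=D+EM.$$

Since $M$ is block diagonal, $K$ is block tridiagonal. Moreover,

$$\det\tilde C=\det B\,\det(I+D^{-1}EM)=\det B\,\det K. \tag{13}$$

The equation $\tilde Cz=y$ is equivalent to the pair $Bz+Us=y$, $Ds=EU^Tz$. Eliminating $z$ gives the following procedure, in which neither $P$ nor $U$ is ever formed.

**ALGORITHM 1.**

(i) Set-up.

1. Compute the data of $C$.
2. Compute the data of each $B_k^{-1}$ by Lemma 2.1.
3. Compute each $U_k^TB_k^{-1}U_k$ by Lemma 2.2.
4. Form $K$ and factor it by band elimination with row interchanges.

(ii) Computation of $P^{-1}b$.

5. Set $y=Sb$ and solve $Ks=EU^TB^{-1}y$.
6. Return $SB^{-1}(y-Us)$.

**THEOREM 3.3.** *Let $A$ be a real $n\times n$ symmetric, positive definite Toeplitz plus Hankel matrix. Let $\kappa\ge\|A\|\|A^{-1}\|$ and $0<\varepsilon\le1$ be given, and define $L$ by (2).*

(i) *The matrix $P$ is symmetric and positive definite, and the spectrum of $P^{-1}A$ lies in $[1-\varepsilon,1+\varepsilon]$. For every $b$,*

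$$\|P^{-1}b-A^{-1}b\|\le\varepsilon\|A^{-1}b\|.$$

(ii) *The set-up takes $O(n\log n+n\log^2L)$ operations. Each computation of $P^{-1}b$ takes two sine transforms and $O(n\log^2L)$ further operations.*

(iii) *If $A$ is Toeplitz, the set-up and one solution together take three sine transforms, one cosine transform, and $O(n\log^2L)$ further operations.*

*Proof.* By Lemma 3.2, $\|P-A\|$ is at most $\varepsilon/2$ times the smallest eigenvalue of $A$. Therefore

$$(1-\varepsilon/2)A\le P\le(1+\varepsilon/2)A$$

as quadratic forms. This gives positivity and the spectral inclusion. If $x=A^{-1}b$, then

$$\|P^{-1}b-x\|=\|P^{-1}(A-P)x\|\le\frac{\varepsilon/2}{1-\varepsilon/2}\|x\|\le\varepsilon\|x\|.$$

Step 1 is covered by Proposition 1.2. When $m\ge n$, the remaining costs follow from Lemmas 2.1 and 1.1, so let $m<n$. Steps 2 and 3 take

$$O\big(N(m\log^2m+r^2)\big)=O(n\log^2L)$$

operations. By (13), $K$ is nonsingular. It has order $O(Nr)$ and bandwidth $O(r)$, so forming and factoring it take $O(Nr^3)=O(n)$ operations.

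Steps 5 and 6 contain two sine transforms. Their products with $B^{-1}$, $U$, and $U^T$ cost $O(Nm\log^2m)$ operations by Lemmas 1.1 and 2.2. The product with $E$ and the solution with $K$ cost $O(Nr^2)$. This proves (ii), and Proposition 1.2(iii) gives (iii). □

If $\kappa/\varepsilon\le\exp(\exp\sqrt{\log n})$, then $\log^2L=O(\log n)$, and all four properties hold. If $\kappa/\varepsilon$ is polynomial in $n$, the work outside the transforms in (iii) is only $O(n(\log\log n)^2)$. A very crude bound $\kappa$ is enough, because the cost depends on it only through $\log L$.

*Remark.* The term $n\log n$ cannot be lowered without also speeding up approximate Toeplitz multiplication. Let $T$ be symmetric and Toeplitz with $\|T\|\le1$, and let $0<\eta\le1/2$. Then $I+\eta T$ is positive definite with condition number at most $3$. If $\hat x$ solves $(I+\eta T)x=b$ to relative error $\eta^2$, then $(b-\hat x)/\eta$ differs from $Tb$ by $O(\eta)\|b\|$.

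## 4. Nonsymmetric matrices and determinants

Squaring $\kappa$ at most doubles $L$, so the normal equations can be used without changing the bound.

**COROLLARY 4.1.** *Let $A$ be a real $n'\times n$ Toeplitz plus Hankel matrix of rank $n$, and let $x$ minimize $\|Ax-b\|$. Given a bound $\kappa$ for the ratio of the extreme singular values of $A$, and $0<\varepsilon\le1$, a vector $\hat x$ with $\|\hat x-x\|\le\varepsilon\|x\|$ can be computed in*

$$O(n'\log n'+n\log^2L)$$

*operations. In particular, every nonsingular system (1) can be solved to relative error $\varepsilon$ in $O(n\log n)$ operations if $\kappa/\varepsilon\le\exp(\exp\sqrt{\log n})$.*

*Proof.* After step 1, §3 uses only that $C$ is positive definite and Cauchy-like. Apply it to $A^TA$, with the bound $\kappa^2$ and the right side $A^Tb$. Proposition 1.2(ii) supplies the data. □

**COROLLARY 4.2.** *Under the hypotheses of Theorem 3.3, $\det A$ can be computed to relative error $\varepsilon$ in $O(n\log n+n\log^2L)$ operations.*

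*Proof.* Construct $P$ with $\varepsilon/n$ in place of $\varepsilon$. Then $\det P/\det A$ lies between $(1-\varepsilon/(2n))^n$ and $(1+\varepsilon/(2n))^n$, and hence within $\varepsilon$ of $1$. Lemma 2.1 and, when $m<n$, the factorization of $K$ give $\det P$ by (13). □

## 5. Rounding errors

Fast polynomial arithmetic can require very high precision. We now show that the improvement does not depend on this. We use the standard model of floating point arithmetic [11], with unit roundoff $\mathbf u$ and no overflow or underflow. Inputs and tables are rounded to the precision in use.

Let $A$ in (1) be nonsingular, with condition number at most $\kappa$, and assume

$$|t_k|,\ |h_k|\le n\|A\|\quad\text{for all }k. \tag{14}$$

This only excludes needless cancellation between the two parts of $A$. It is automatic when $h=0$. In general it holds for the representation with $t_0=t_1=0$, since then each $h_k$ is an entry of $A$ and each $t_{k+2}-t_k$ is a difference of two entries.

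We may assume $b\ne0$. Scale by powers of two so that $\max_k(|t_k|,|h_k|)$ and $\max_i|b_i|$ lie in $[1,2)$. Then

$$\|A\|\le4n,\qquad\|A^{-1}\|\le n\kappa,\qquad\|x\|\ge1/(4n).$$

We apply Algorithm 1 to the normal equations with parameters $\kappa^2$ and $\varepsilon/2$, which changes $L$ by at most a factor of two. A quantity is called *moderate* if its norm is at most $2^{O(L)}$, with an absolute constant in the exponent. The first two lemmas concern the case $m<n$.

**LEMMA 5.1.** *The matrices $G$, $B^{\pm1}$, $U$, $M$, $\Gamma^{\pm1}$, $D^{\pm1}$, $E$, and $K^{\pm1}$ are moderate.*

*Proof.* By the scaling and Lemma 3.2, $G$, $C^{\pm1}$, and $\tilde C^{-1}$ are moderate. Hence so are $B^{\pm1}$ and, by (3), $U$ and $M$. The same is clear for each $\Gamma(w)$, $w\ge0$.

The entry $(\Gamma^{-1})_{aa}$ is the reciprocal of the squared distance from $\varphi_{\sigma_a}$ to the span of the other basis functions. By the formula used in (9),

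$$(\Gamma^{-1})_{aa}=2\sigma_a\prod_{a'\ne a}\Big(\frac{\sigma_a+\sigma_{a'}}{\sigma_a-\sigma_{a'}}\Big)^2.$$

Call $[2^j\delta,2^{j+1}\delta)$ octave $j$, and suppose that it contains $\sigma_a$. The points in octaves $j-1,j,j+1$ are at least $2^{j-1}\delta/L$ apart, and fewer than $2L$ lie on either side of $\sigma_a$. The $l$th on either side gives a ratio of modulus at most $16L/l$. The product of these moduli is at most

$$\big((16L)^{2L}/(2L)!\big)^2\le(8e)^{4L}.$$

For $l\ge2$, each of the at most $2L$ points in octaves $j\pm l$ gives a ratio of modulus at most $(1+2^{1-l})/(1-2^{1-l})$. The product of these bounds over $l\ge2$ converges. Thus the trace of the positive definite matrix $\Gamma^{-1}$ is moderate, and so are $\Gamma^{-1}$, $D$, $E$, and $K$.

Every product of the $R_k$ is a contraction in the norm $(v^T\Gamma v)^{1/2}$. Its spectral norm is therefore at most $(\|\Gamma\|\|\Gamma^{-1}\|)^{1/2}$. By (12), $D^{-1}$ is built from such products, so it is moderate. Finally, the Woodbury identity gives

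$$K^{-1}=D^{-1}-D^{-1}EU^T\tilde C^{-1}UD^{-1}.\qquad\square$$

By the *local error* of a computation we mean the difference between its output and the exact output for the input it actually receives. We first replace the polynomial arithmetic in Lemma 2.2.

**LEMMA 5.2.** *Let $d=O(L)$ be a positive integer. For one block, the points (11), and moderate weights, the sums (6) can be computed in $O(m\log m)$ operations with local error at most*

$$2^{O(L)}\big(2^{-d}+2^{O(d)}\mathbf u\big).$$

*The constants in the exponents do not depend on $d$.*

*Proof.* Let the block be $\{i_0,\dots,i_1\}$, and put $\lambda(s)=-2\cos(\pi s/(n+1))$. Let $\psi(s)$ be $(\lambda(s)-\xi)^{-1}$ or its square, where $\xi$ is one of the points (11).

We first bound $\psi$ in the strip $i_0\le\operatorname{Re}s\le i_1$. There $|\lambda(\operatorname{Re}s)-\xi|\ge\delta$. Put $y=\pi\operatorname{Im}s/(n+1)$. If $|y|\le\delta/6$, then $|\lambda(s)-\lambda(\operatorname{Re}s)|\le\delta/2$. Otherwise

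$$|\operatorname{Im}\lambda(s)|\ge2\sin\theta_1\,|\sinh y|\ge\delta/(3n).$$

Thus $\psi$ is analytic in the strip, and $|\psi|\le9n^6$ there.

Put $\mu=dr$. Cover all but at most $5\mu$ indices of the block by disjoint cells of $\mu$ consecutive indices, each at distance at least $2\mu$ from $i_0$ and $i_1$. On a cell beginning at $i'$, interpolate $\psi$ at the $d$ points

$$s_j=i'+jr+\tfrac12,\qquad0\le j<d.$$

Cauchy's estimate gives $|\psi^{(d)}|/d!\le9n^6(2\mu)^{-d}$ on the interval spanned by the cell. The interpolation error is therefore at most $9n^62^{-d}$.

With $\omega(s)=\prod_j(s-s_j)$, the interpolation matrix of a cell has entries

$$\frac{\omega(i)}{\omega'(s_j)}\cdot\frac1{i-s_j}.$$

Apart from two diagonal scalings, it consists of columns of a Toeplitz matrix of order $\mu$. It and its transpose can thus be applied by one convolution. The scalings are the same for all cells and cost $O(\mu d)=O(m)$ operations. They satisfy

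$$\left|\frac{\omega(i)}{\omega'(s_j)}\right|\le\frac{\mu^d}{r^{d-1}j!\,(d-1-j)!}\le\mu(2e)^d.$$

Up to the interpolation error, each matrix in (6), or its transpose, is now a product of two factors. The first is block diagonal, with these interpolation matrices on the cells and the identity on the uncovered indices. The second holds the values of the $2r$ functions $\psi$ at the $O(\mu+m/r)$ uncovered indices and interpolation points. It is formed and applied directly in $O(r\mu+m)=O(m)$ operations.

The total cost is $O(m\log m)$. A convolution by the FFT has error at most $\mathbf u$ times a polynomial in its length times the norms of its arguments [11, Chap. 24]. Together with the bounds above, this gives the stated error. □

**LEMMA 5.3.** *Let $B$ be a positive definite Cauchy-like matrix of order at most $m$, with $B$, $B^{-1}$, and its generator moderate. For any fixed $c$, the recursion of Lemma 2.1 computes the data of $B^{-1}$ with local error at most $2^{-cL}$ when run with mantissas of $O(L\log L)$ bits.*

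*Proof.* Put $\nu(B,G)=\max(\|B\|,\|B^{-1}\|,\|G^TB^{-1}G\|)$. In the notation of Lemma 2.1,

$$G^TB^{-1}G=G_1^TB_{11}^{-1}G_1+\hat G^T\Sigma^{-1}\hat G.$$

The eigenvalues of $B_{11}$ and $\Sigma$ lie between the extreme eigenvalues of $B$. So in exact arithmetic $\nu$ does not increase on passing to either subproblem.

Let $\nu_0$ be the initial value, and consider any call whose input is positive definite with $\nu\le2m\nu_0$. Its exact intermediate results are moderate. Outside its two recursive calls, it performs a bounded number of convolutions and entrywise operations. Also, by (3), the exact map from the data of such a matrix to the data of its inverse has a moderate Lipschitz constant in a neighborhood of radius $2^{-O(L)}$.

Consequently there is one moderate number $\beta\ge1$, valid for all such calls, with the following two properties whenever $\eta+\mathbf u\le1/\beta$.

(a) If the first recursive call has local error at most $\eta$, then the data passed to the second call define a positive definite matrix, with $\nu$ at most twice that of the present call.

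(b) If both recursive calls have local error at most $\eta$, then the present call has local error at most $\beta(\eta+\mathbf u)$.

In (b), the error in the input of the second call is propagated through the exact inversion map, and that call's own local error is then added.

The depth of the recursion is at most $\ell=\lceil\log_2m\rceil$. Suppose $(2\beta)^{\ell+2}\mathbf u\le1$. Induction using (a) and (b) shows that a call at depth $j$ has $\nu\le2^j\nu_0$ and local error at most $(2\beta)^{\ell-j+1}\mathbf u$. Since $\ell=O(\log L)$, it suffices to take $\log(1/\mathbf u)$ of order $L\log L$. □

**THEOREM 5.4.** *Let $A$ in (1) be real and nonsingular and satisfy (14). Let $\kappa\ge\|A\|\|A^{-1}\|$ and $0<\varepsilon\le1$ be given. A vector $\hat x$ with $\|\hat x-x\|\le\varepsilon\|x\|$ can be computed by $O(n\log n)$ floating point operations with $O(L)$-bit mantissas and $O(n\log^2L)$ such operations with $O(L\log L)$-bit mantissas.*

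*Proof.* In exact arithmetic the relative error is at most $\varepsilon/2$. If all blocks are treated together, the algorithm is a chain of a bounded number of stages. Each stage consists of convolutions, entrywise operations, matrix products, solutions with $\Gamma$ or $K$, block inversions, or sums (6). Here the sine transforms are computed by convolutions [21].

The divisors in the entrywise operations have moderate reciprocals. In particular, the differences $\xi-\eta$ in (7) are at least $\delta/L$ in modulus. By this and Lemma 5.1, each stage, regarded as an exact map, has a moderate Lipschitz constant within distance $2^{-O(L)}$ of its exact input. Since $\|x\|\ge1/(4n)$, it is enough to make every local error at most $2^{-cL}$, for a sufficiently large absolute constant $c$.

For convolutions, entrywise operations, and matrix products, $O(L)$ bits suffice. For $\Gamma$ and $K$ use Givens QR factorization, which has the same order of cost as band elimination. It solves linear systems with normwise relative backward error at most $\mathbf u$ times a polynomial in the order [11, Chaps. 8 and 19]. By Lemma 5.1, $O(L)$ bits again suffice.

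For the sums (6), use Lemma 5.2. First choose $d$ to be a large multiple of $L$, and then choose $\log(1/\mathbf u)$ to be a larger multiple. These sums occur only when $m<n$, so their total cost is $O(n\log m)=O(n\log n)$.

The block inversions take $O(n\log^2L)$ operations, and Lemma 5.3 gives the precision they need. When $m\ge n$ there is one block, and the stages involving $U$, $\Gamma$, and $K$ are absent. □

With schoolbook arithmetic, an operation at the higher precision takes $O(\log^2L)$ operations on words of $O(L)$ bits. The total is then

$$O(n\log n+n\log^4L)$$

word operations. For $\kappa/\varepsilon$ polynomial in $n$, this is $O(n\log n)$ operations on words of $O(\log n)$ bits.

We remark that the block size $m=r^3$ was chosen to keep the proofs short. It is far too large for practical computation, and no numerical experiments are reported here. Also, if $\log(\kappa/\varepsilon)$ grows like a power of $n$, our bound returns to $O(n\log^2n)$. It therefore does not improve the known bound for solving an arbitrary Toeplitz system exactly.
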